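# Universality of linear entropy inequalities on the majorization lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite list of expressions built from meets and joins of probability vectors. The linear inequalities between their Shannon entropies that hold in every dimension form a convex cone. We prove that a closed, pointed convex cone with nonempty interior is a rational linear section of such a cone if and only if it is effectively closed, that is, its complement can be enumerated by an algorithm. One list of expressions suffices for all sections of a given dimension, and the section can be chosen so that none of its nonzero inequalities has a majorization precursor. Consequently, the best constants in entropy inequalities on the lattice are exactly the real numbers computable from below. Moreover, there is a fixed list whose cone of inequalities is not semialgebraic.

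**Index Terms.** Majorization lattice, Shannon entropy, supermodularity, majorization precursor, entropy cone, universality.

## I. Introduction

Majorization compares probability distributions by how concentrated they are [1], and it is a lattice order on sorted distributions [2], [3]. Cicalese and Vaccaro [3] proved that the Shannon entropy is supermodular and subadditive on this lattice. Stévins, Jabbour, Deside and Cerf [4] traced both inequalities to *precursors*: majorization relations between direct sums, which apply to every sum of concave functions. Other entropies are treated in [5], [6], and equality cases in [7]. These works concern particular inequalities. We ask what the set of all inequalities looks like, and whether precursors account for it.

For joint entropies of random variables, the first question has a long history. There are inequalities beyond Shannon's [8], and infinitely many of them [9]. Recent work establishes non-semialgebraicity [10] and undecidability [11]. The closest work in spirit is [12], on universal linear images of entropy and rank cones, which suggested the form of our statement. Those results concern marginals of joint distributions. On the majorization lattice one only has minima and concave hulls of sequences, and our proof uses none of them.

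Three older ideas do enter: arithmetic with configurations of lines, due to von Staudt and Mnëv [13]; simulation of machines by piecewise linear dynamics [14]; and removal of side conditions by penalty terms, as in [15].

**Layout of the paper and summary of the results:** Section II fixes notation. Section III proves a converse to supermodularity and studies its near-equality cases, in which two Lorenz curves cross between consecutive integers in a rigid way. Section IV shows how lattice relations make such a crossing the starting point of a computation. Section V proves the main result, Theorem 1: among closed pointed convex cones with nonempty interior, the rational sections of cones of valid inequalities are exactly the effectively closed ones. Corollaries 1 and 2 draw the consequences for best constants and for finite descriptions, and Section VI concludes. All results concern the Shannon entropy and inequalities required to hold in every dimension.

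## II. Preliminaries

Logarithms are natural, and distances between vectors are in the maximum norm. Let $\mathcal P_d^\downarrow$ be the set of non-increasing probability vectors of length $d$. We identify $p\in\mathcal P_d^\downarrow$ with the concave sequence
$$p(j)=p_1+\dots+p_j,\qquad 0\le j\le d,$$
and call its arguments *sites*. Then $p\prec q$ means $p(j)\le q(j)$ at every site.

The meet $p\wedge q$ is the pointwise minimum, and the join $p\vee q$ is the least concave majorant of the pointwise maximum [3]. Both operations commute with adding a common affine function, multiplying by a positive constant, and reversing the order of the sites.

A site at which two distributions differ is never $0$ or $d$. The *corner* of $p$ at an interior site $j$ is
$$2p(j)-p(j-1)-p(j+1)=p_j-p_{j+1}\ge0 .$$
A concave sequence can be lowered slightly at a positive corner. Hence
$$p\vee q\text{ has a positive corner at }j\ \Longrightarrow\ (p\vee q)(j)=\max\{p(j),q(j)\}.\tag{1}$$

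Put $p^*(t)=\max_j\,(p(j)-tj)=\sum_i(p_i-t)_+$. Then $(p\vee q)^*=\max\{p^*,q^*\}$, and termwise integration gives
$$H(p)-H(q)=\int_0^1\big(q^*(t)-p^*(t)\big)\frac{dt}{t}.\tag{2}$$

An entropy gap can also be split over sites, in the spirit of [16]. Let $p\prec q$ and $r^s=(1-s)p+sq$. Differentiating $H(r^s)$ and summing by parts, we get
$$H(p)-H(q)=\sum_jE_j,\qquad E_j=\big(q(j)-p(j)\big)\int_0^1\log\frac{r^s_j}{r^s_{j+1}}\,ds\ \ge0,\tag{3}$$
with $E_j=0$ when $p(j)=q(j)$. We call $E_j$ the *cost* of the pair at $j$.

**Definition 1 (Valid inequalities).** A *term* is an expression built from variables with $\wedge$ and $\vee$. For a list $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$ of terms, $\mathcal V(\boldsymbol\tau)$ is the cone of all $c\in\mathbb R^N$ such that $\sum_ic_iH(\tau_i)\ge0$ for every $d$ and all values of the variables in $\mathcal P_d^\downarrow$. A *rational section* of $\mathcal V(\boldsymbol\tau)$ is its preimage under an injective rational linear map $\mathbb R^n\to\mathbb R^N$.

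**Definition 2 (Precursors).** A *form* is a combination $F=\sum_ic_iH(\tau_i)$ with $\sum_ic_i=0$. By (2), it is the integral against $dt/t$ of its *density* $-\sum_ic_i\tau_i^*(t)$. We write $F^J$ for the integral over an interval $J$. The inequality $F\ge0$ *has a precursor* if the density is always nonnegative.

For integer coefficients, this says that the direct sum of the positive terms, with multiplicities, is majorized by that of the negative terms [1]. This is the direct-sum notion of [4].

**Definition 3 (Cones).** A closed convex cone is *proper* if it contains no line and has nonempty interior. It is *effectively closed* if its complement is the union of a computably enumerable family of open rational boxes.

We will use one estimate in a single variable.

**Lemma 1.** *Let $0<t_0<t_1$, $h=(\sqrt{t_1}-\sqrt{t_0})^2$, and $\theta=(1-s)t_0+st_1$ with $0<s<1$. Put $T_\theta(t)=\min\{(1-s)(t-t_0),\,s(t_1-t)\}$. For an absolute constant $c_0>0$,*
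$$\int_{t_0}^{t_1}|t-\theta|\frac{dt}t\ge h,$$
$$I(\theta):=\int_{t_0}^{t_1}T_\theta(t)\frac{dt}t\le\frac h2\Big(1-c_0(s-\tfrac12)^2-c_0\min\{1,\log^2\tfrac{t_1}{t_0}\}\Big).$$

*Proof.* The first integral is smallest at $\theta=\sqrt{t_0t_1}$, where it equals $h$. Integration by parts gives
$$I(\theta)=(1-s)t_0\log t_0+st_1\log t_1-\theta\log\theta .$$
The two-point logarithmic Sobolev inequality [17, Appendix] bounds this by $\frac{s(1-s)}{1-2s}\log\frac{1-s}{s}\cdot h$, read as $h/2$ at $s=\frac12$. The logarithmic mean is at least the geometric mean, so $I(\theta)\le\sqrt{s(1-s)}\,h$.

By homogeneity we may take $t_0=e^{-r}$ and $t_1=e^r$. Then
$$\frac{\max_\theta I(\theta)}{h/2}=\frac{e^{r\coth r-1}-r/\sinh r}{\cosh r-1}.$$
This ratio is $1-r^2/18+O(r^4)$ near $0$ and tends to $2/e$ at infinity. It is below $1$ for every $r>0$: at the maximizer, $\log\theta$ is the mean of $\log t$ on $[t_0,t_1]$, so $s<\frac12$. The ratio is therefore at most $1-c\min\{1,r^2\}$ for some $c>0$. Averaging the two bounds on $I(\theta)$ finishes the proof. ∎

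## III. A converse to supermodularity and its near-equality cases

For distributions $a,b$, let $m=a\wedge b$ and
$$P=H(m)+H(a\vee b)-H(a)-H(b),\qquad D=H(a)+H(b)-2H(a\vee b).$$
Thus $P$ is the gap in supermodularity, and $D$ is the distance of [18]. Their densities are $\min\{a^*,b^*\}-m^*$ and $|a^*-b^*|$.

**Lemma 2.** *There are finitely many disjoint intervals $J$, called pockets, outside which the density of $P$ vanishes almost everywhere. On each pocket, $0<P^J\le D^J$.*

*Suppose $\varepsilon=(D^J-P^J)/P^J$ is below a suitable absolute constant. Then there are an index $k=k_J$, different for different pockets, and $\sigma>0$ with the following property. Renumber the sites so that $k-1,k$ become $0,1$, in one of the two orders. Subtract the affine function that agrees with $m$ at these sites, and divide by $\sigma$. In these pocket coordinates,*
$$a(1)=b(0)=0,\quad a(0)=1-\kappa,\quad b(1)=1+\kappa,\quad a(-1),\,b(2)\le o(1),\tag{4}$$
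*where $o(1)$ refers to $\varepsilon\to0$. The pocket becomes $J=(-a(0),b(1))$. A form whose density in these coordinates is $f$ satisfies*
$$F^J=W\int_J\frac{f(t)\,dt}{1+\zeta t},\qquad W=\frac{\sigma^2}{m_k},\quad\zeta=\pm\frac{\sigma}{m_k},$$
*and $\kappa^2+\zeta^2=O(\varepsilon)$.*

*Proof.* Extend $a$ and $b$ linearly between sites. Consider a real $s$ with $a(s)=b(s)$ at which the intervals of supporting slopes of $a$ and $b$ are disjoint. Its pocket is the open interval $J=(t_0,t_1)$ between them. Here $t_0>0$, since $a(s)<1$. For $t\in J$, the point $s$ is the only maximizer of $\min\{a,b\}(s')-ts'$. Hence the pockets are disjoint.

Suppose $t$ lies in no pocket and is not an entry of $a$ or $b$. At a maximizer, $t$ is then a supporting slope of one of the functions attaining the minimum. The maximizer must be a site, and so $m^*(t)=\min\{a^*(t),b^*(t)\}$.

Fix a pocket, and suppose that $a$ has the smaller slopes. In the other case, exchange $a$ and $b$ in the estimates and number the sites backwards. Put
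$$\ell(t)=a(s)-ts,\qquad\alpha=a^*-\ell,\qquad\beta=b^*-\ell .$$
The functions $\alpha,\beta$ are convex and positive on $J$, with $\alpha(t_0)=\beta(t_1)=0$. The sites maximizing $a(j)-tj$ and $b(j)-tj$ lie on opposite sides of $s$, so $\alpha-\beta$ has slope at least $1$. Let $\theta$ be its zero. Convexity gives
$$\min\{\alpha,\beta\}\le\mu T_\theta,\qquad|\alpha-\beta|\ge\mu|t-\theta|,\qquad\mu=\frac{\alpha(\theta)}{\theta-t_0}+\frac{\alpha(\theta)}{t_1-\theta}.$$
Lemma 1 now yields $\int_J\min\{\alpha,\beta\}\,dt/t\le D^J/2$ and $D^J\ge h$.

The density of $P$ on $J$ is $\min\{\alpha,\beta\}+\ell-m^*$. If $s$ is a site, then $\ell=m^*$, and $P^J\le D^J/2$. If $k-1<s<k$, then $a_k=t_0$ and $b_k=t_1$. The maximum defining $m^*$ is attained at $k-1$ or $k$, which gives $\ell-m^*=T_{m_k}$. Therefore
$$P^J\le \tfrac12D^J+I(m_k)\le\tfrac12D^J+\tfrac12h\le D^J .$$

For small $\varepsilon$ we are in the second case, with $I(m_k)\ge(\frac12-\varepsilon)D^J$. Take $\sigma=(t_1-t_0)/2$. Lemma 1 gives $\kappa^2+\zeta^2=O(\varepsilon)$ and
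$$D^J=(1+o(1))h=(1+o(1))W.$$
In pocket coordinates we thus have $\int_J|a^*-b^*|\,dt=1+o(1)$. Since $\int_J|t-\theta|\,dt=1+(\theta-\kappa)^2$, it follows that $\theta=o(1)$.

The slope of $a^*-b^*$ is at least $2$ when $t>a(0)-a(-1)$, and also when $t<b(2)-b(1)$. Each of these half-lines must therefore meet $J$ in length $o(1)$. This proves (4). ∎

Summing over pockets gives $H(a\wedge b)+3H(a\vee b)\le2H(a)+2H(b)$. This inequality has no precursor, since the density of $D-P$ is negative at $\theta$.

We next place intermediate levels in a pocket. From now on, $a_0,b_0,m_0$ are variables and
$$a=a_0\vee m_0,\qquad b=b_0\vee m_0,\qquad\omega=a_0\vee b_0 .$$
A *left register* is a term $x$ with $m\prec x\prec a$, and its *level* in a pocket is $x(0)$. Define
$$P_x=H(m)+H(x\vee b)-H(x)-H(b),\qquad D_x=H(b)-H(x\vee b).$$
Their densities are $\min\{x^*,b^*\}-m^*$ and $(x^*-b^*)_+$. *Right registers* $y$, with level $y(1)$, are defined by exchanging $a$ and $b$.

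Fix an integer $n\ge1$, and put $\rho=1+10^{-7}$. For $\nu\in\{-12,\dots,12\}\cup\{*\}$, take the registers
$$x_\nu=(\xi_\nu\wedge a)\vee m,\qquad y_\nu=(\xi'_\nu\wedge b)\vee m,$$
with new variables $\xi_\nu,\xi_\nu'$. Their *targets* are
$$\gamma_\nu=\tfrac34+\tfrac{\nu}{60},\qquad\gamma_*=\tfrac34+\tfrac{\rho^{-e}}{60},$$
where the integer $e\ge0$ will select a program. For $1\le i\le n$, take also left registers $z_i^\pm=(\xi_i^\pm\vee x_{-1})\wedge x_1$, with new variables and no target. Define
$$G_x=2D_x-2\gamma P_x+\gamma^2P\quad\text{for a register $x$ with target $\gamma$},$$
$$\Pi_0=\Gamma(D-P)+\sum_\nu(G_{x_\nu}+G_{y_\nu}),\qquad Q_i=P_{z_i^+}-P_{z_i^-}.$$

The density of $P_x$ lies between $0$ and that of $P$. Hence $|Q_i^J|\le P^J$. Almost everywhere outside the pockets, $Q_i$ has zero density and $\Pi_0$ has nonnegative density.

**Lemma 3.** *For a sufficiently large integer $\Gamma$, every pocket satisfies $\Pi_0^J\ge0$. Suppose $\Pi_0^J\le\eta P^J$, with $\eta$ small. Then $\varepsilon\le\eta$, and the levels of $x_\nu,y_\nu$ are $\gamma_\nu+o(1)$ as $\eta\to0$. Moreover, every left register of level $g\ge0.52$ satisfies*
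$$P_x^J=W\big[(1+\kappa)g-\tfrac12\zeta g(1-g)\big]+O(\Pi_0^J).\tag{5}$$

*Proof.* First let $\varepsilon$ be small, and work in pocket coordinates. For $t\in J$ and a left register $x$ of level $g$,
$$m^*(t)=(-t)_+,\qquad x^*(t)=\max\{-t,\phi(t)\},\qquad\phi(t)=\max_{j\le0}(x(j)-tj).$$
The function $\phi$ is non-decreasing and at least $g$. It meets the line $b(1)-t$ at one point $t'$; put $g'=\phi(t')$.

By (4), $\phi(2\kappa)\le a(0)$, so $t'\ge2\kappa$. Also by (4), $b^*(t)=b(1)-t$ on $[t',b(1)]$. Comparing $\phi$ with the constant $g'$ on the two sides of $t'$ gives
$$\frac{P_x^J}{W}\le\int_0^{g'}\!\!\int_0^{b(1)}\frac{ds'\,ds}{1+\zeta(s'-s)}=(1+\kappa)g'-\tfrac12\zeta g'(1-g')+O(\varepsilon),\tag{6}$$
$$\frac{D_x^J}{W}\ge\int_{t'}^{b(1)}\frac{t-t'}{1+\zeta t}\,dt=\tfrac12g'^2-\zeta\big(\tfrac12g'^2-\tfrac16g'^3\big)+O(\varepsilon).$$

Suppose $g'\ge0.52$. Then $t'\le0.48+o(1)$, and the sites $j\le-1$ contribute at most $a(-1)+t'<g'$ to $\phi(t')$. Thus $g'=g$, the function $\phi$ is constant up to $t'$, and (6) is an equality. Taking $x=a$ shows that $P^J=W(1+O(\varepsilon))$.

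For polynomials $\chi_1,\chi_2$ with bounded coefficients depending only on $\gamma$, we obtain
$$\begin{aligned}G_x^J/W&\ge(g'-\gamma)^2+\kappa\chi_1(g')+\zeta\chi_2(g')-O(\varepsilon)\\&\ge\tfrac12(g'-\gamma)^2+\kappa\chi_1(\gamma)+\zeta\chi_2(\gamma)-O(\varepsilon),\end{aligned}$$
using $\kappa^2+\zeta^2=O(\varepsilon)$. For a right register the signs of $\kappa$ and $\zeta$ are reversed. The terms linear in $\kappa,\zeta$ therefore cancel in $G_{x_\nu}+G_{y_\nu}$. For large $\Gamma$,
$$\Pi_0^J\ge\varepsilon P^J+\tfrac12W\sum(g'-\gamma)^2,$$
the sum running over the registers with targets.

When $\varepsilon$ is not small, the bound $G_x^J\ge-2P^J$ still gives $\Pi_0^J\ge\varepsilon P^J$ for large $\Gamma$. All targets are at least $0.55$, so the assertions follow. ∎

We fix such a $\Gamma\ge1$.

## IV. Arithmetic on the majorization lattice

We first show how to compare two terms at a single site. For terms $v,V,A,B$, put $R=V\wedge B$. The *upper* and *lower tests* of $v$ against $V$ through the *gate* $(A,B)$ are the pairs
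$$R\prec R\vee(v\wedge B)\qquad\text{and}\qquad(v\wedge R)\vee(A\wedge R)\prec R .$$
Their *intended inequalities* are $v\le V$ and $v\ge V$, respectively. To *copy* $v$ from $V$ is to impose both tests.

A test is *passed* if its two terms are equal. By pointwise comparison, a test is passed whenever
$$\text{at every site, either }B\le\min\{A,V\}\text{ or the intended inequality holds.}\tag{7}$$

**Lemma 4.** *Let $j,j'$ be adjacent sites and $0<\mu\le\tau$. Assume that:*

- *$B(j')\le\min\{A(j'),V(j')\}$ and $V(j)+\mu\le B(j)$;*
- *$R$ has corner at least $\mu$ at $j$, and its entry between $j$ and $j'$ is at most $\tau$;*
- *in the case of a lower test, $A(j)+\mu\le V(j)$.*

*If the cost of the test at $j$ is at most $\epsilon\mu/(10\tau)$, where $0\le\epsilon\le\mu/4$, then the intended inequality holds at $j$ up to an error $\epsilon$.*

By concavity of $V$, the corner condition follows from the first item whenever $V(j')\ge B(j')+\mu$.

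*Proof.* Both terms of the test equal $B(j')$ at $j'$. Let $\delta$ be their difference at $j$. For half of the values of $s$ in (3), the mixture $r^s$ has corner at least $\mu/2$ at $j$. Its smaller adjacent entry is at most $\tau+\delta$. Hence
$$E_j\ge\frac\delta2\log\Big(1+\frac{\mu}{2(\tau+\delta)}\Big)\ge\frac{\delta\mu}{6\tau+4\delta},$$
which forces $\delta\le\epsilon$.

For an upper test, this gives $\min\{v(j),B(j)\}\le V(j)+\epsilon$, and so $v(j)\le V(j)+\epsilon$.

For a lower test, the smaller term has corner at least $\mu-2\epsilon>0$. By (1), either $v(j)$ or $A(j)$ is at least $V(j)-\epsilon$. It cannot be $A(j)$. ∎

We now describe the computation. Consider nondeterministic counter machines that may print a letter $\beta\in\{0,1\}^n$ at each step. The *value* $w$ of the output starts at $0$ and becomes $(w+\beta)/2$ whenever $\beta$ is printed.

Let $\mathcal W_e$ be the set of values of halting runs started with $e$ in the first counter and zero in the others. By the universality of counter machines [19], we can fix one machine for which every computably enumerable set of dyadic points of $[0,1)^n$ is some $\mathcal W_e$. Its states are $0,\dots,S$, with $0$ initial and $S$ halting.

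Put $\lambda=\rho^3$. We encode configurations by vectors $X=(u,q,Y,U,Z^+,Z^-)$. Here $u$ is a unit, $q=su/S$ encodes the state $s$, and $Y_l=u\rho^{-n_l}$ encodes the counter value $n_l$. The vector $U=uw$ holds the output, and $Z^\pm\in\mathbb R^n$ are data to be checked at the end.

Let $\mathcal R$ be the union of the following rational polyhedral cones of pairs $(X,X')$, each of which also requires $|X|\le u$.

- Take an instruction that leads from $s$ to $s'$ and changes the counters by $\Delta_l\in\{-1,0,1\}$. Its cone requires $q=su/S$. It requires $Y_l=u$ or $0\le Y_l\le u/\rho$, according as the instruction reads counter $l$ as zero or nonzero. Finally,
$$X'=\lambda\big(u,\ s'u/S,\ (\rho^{-\Delta_l}Y_l)_l,\ \tilde U,\ Z^+,\ Z^-\big),$$
where $\tilde U=(U+u\beta)/2$ if $\beta$ is printed, and $\tilde U=U$ otherwise.
- The *halting cone* requires $q=u$, $Z^\pm=\pm U$ and $X'=0$.

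The growth factor $\lambda$ makes this encoding stable over runs of any length.

**Lemma 5.** *For each $e$ there is $\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $X^0,X^1,\dots$ be a finite sequence such that:*

- *$(u^0,q^0,Y^0)$ is within $\epsilon_0$ of $\frac1{60}(1,0,\rho^{-e},1,\dots,1)$, and $|U^0|\le\epsilon$;*
- *each $(X^k,X^{k+1})$ is within $\epsilon\rho^k$ of one of the cones, and only the last of these may be the halting cone.*

*Then these cones describe a run on input $e$, along which $\lambda^{-k}u^k=u^0+O(\epsilon)$. If the halting cone is reached, the data of $X^0$ satisfy*
$$Z^\pm=\pm u^0w+O(\epsilon)\quad\text{for some }w\in\mathcal W_e .$$
*The constants do not depend on the length of the sequence.*

*Proof.* Suppose the first $k$ cones describe a run, with current state $s$, counters $n_l$ and output value $w$. After division by the scale, step $i$ introduces errors $O(\epsilon\rho^{-2i})$, which are summable. The update of $U$ either keeps its error or averages it with that of $u\beta$. Hence
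$$\lambda^{-k}u^k=u^0+O(\epsilon),\quad\lambda^{-k}Z^{\pm,k}=Z^{\pm,0}+O(\epsilon),\quad\lambda^{-k}U^k=u^0w+O(\epsilon).$$

A counter is at most $e+i$ after $i$ steps, so its relative error at step $i$ is $O(\epsilon\rho^{e-i})$. Thus
$$\lambda^{-k}\rho^{n_l}Y^k_l=\tfrac1{60}+O(\epsilon_0\rho^e),\qquad\lambda^{-k}q^k=\tfrac{s}{60S}+O(\epsilon_0).$$
For small $\epsilon_0$, the next cone must therefore have the correct state and the correct pattern of zero counters. This completes the induction. At the halting cone, its equations $Z^\pm=\pm U$ give the last assertion. ∎

A *frame* is a family of variables $\Phi[f,f']$ indexed by linear functions of $X$. The function $f$ is a coordinate $X_i$ or a multiple $\nu u$ with integer $|\nu|\le4$. The function $f'$ is a multiple $\nu u$ with integer $|\nu|\le12$.

At sites $k,k+1$, the *reference* of a frame is the affine function agreeing there with $\Phi[0,0]$. The frame *carries* $X$ at these sites if $u>0$, $|X|\le2u$, and, after subtracting the reference:

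- $\Phi[X_i,0](k)=X_i$ for all $i$;
- the two values of each $\Phi[f,f']$ are within $u/100$ of $f(X)$ and $f'(X)$.

**Lemma 6.** *There is a finite set of tests, called a block, in two frames $\Phi,\Phi'$ and auxiliary variables, with the following properties.*

*(i) Suppose $\Phi$ carries $X$ at sites $0,1$, and subtract its reference. Let $\epsilon/u$ be below a suitable constant. The tests can be ordered so that, if the earlier intended inequalities hold up to $\epsilon$, the next test satisfies the margin and corner conditions of Lemma 4 with $\mu=u/2$, at a prescribed site $j\in\{0,1,2\}$, and $|R(j)-R(j')|\le30u$.*

*If all the intended inequalities hold up to $\epsilon$, then $(X,X')$ is within $O(\epsilon)$ of a cone of $\mathcal R$ for some $X'$. Unless this is the halting cone, $\Phi'$ carries $X'$ at sites $1,2$, and its reference has slope $-u+O(\epsilon)$.*

*(ii) For $(X,X')\in\mathcal R$, the nominal values given below satisfy every intended inequality at its prescribed site, a missing value being read as $-\infty$. In each test, $A$ and $V$ have nominal values wherever $B$ does, and $B\le\min\{A,V\}$ there, except at the prescribed site.*

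*Proof.* The nominal values of $\Phi[f,f']$ are $f(X),f'(X)$ at sites $0,1$. Those of $\Phi'[f,f']$ are $f(X'),f'(X')-u$ at sites $1,2$. Every margin below is nominally at least $u$, and so is at least $u/2$ in the presence of the errors.

*1) Sites 0 and 1.* Put $\mathsf a=\Phi[4u,-12u]$ and $\mathsf b=\Phi[-4u,12u]$. Tests at site $0$ use the gate $(\mathsf b,\mathsf a)$, with $j'=1$. Tests at site $1$ use $(\mathsf a,\mathsf b)$, with $j'=0$. Both apply to any $V$ with nominal values $|V(0)|\le3u$ and $|V(1)|\le11u$.

*2) Lines.* A *line* is a join $L=v'\vee v''$ of two new variables, together with upper tests of $v'$ and $v''$ against $\mathsf a$ at site $1$. These give $v'(1),v''(1)\le\mathsf a(1)+\epsilon$. Once $L(1)\ge-11u$ is known, (1) implies the exact identity
$$L(2)=2L(1)-L(0).$$
Nominally, $L$ has three collinear values at sites $0,1,2$. The variable $v'$ has only the value at site $0$, and $v''$ only the value at site $2$.

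For $(\nu,\nu')\in\{(0,\pm8),(0,\pm10),(-3,9),(1,10)\}$, let $L_{\nu,\nu'}$ be a line copied from $\Phi[\nu u,\nu'u]$ at sites $0$ and $1$.

*3) Site 2.* Copy a new variable $B_2$ from $\Phi[0,-11u]$ at site $1$. Impose the lower test of $B_2$ against $L_{0,10}$ through $(L_{1,10},L_{-3,9})$, with $j=2$ and $j'=1$. In this test, $(A,V,B)$ is nominally $(10,10,9)u$ at site $1$ and $(19,20,21)u$ at site $2$. It forces $B_2(2)\ge20u$, up to the errors.

The nominal values of $B_2$ are $-11u,20u$ at sites $1,2$. All further tests at site $2$ use the gate $(L_{0,-10},B_2)$, with $j'=1$. It applies when $|V(1)|\le8u$ and $|V(2)|\le16u$ nominally.

*4) Working lines.* A *working line* is a line confined by upper and lower tests between $\Phi[\pm3u,0]$ at site $0$, between $\Phi[0,\pm8u]$ at site $1$, and between $L_{0,\pm8}$ at site $2$. Any working line, or any meet of two, can then serve as $V$ at any of the three sites.

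A number $\xi$ is stored as a working line copied from $\Phi[0,0]$ at site $0$. Its values are then $(0,\xi/2,\xi)$, up to $O(\epsilon)$. Further copies enforce three kinds of equation up to $O(\epsilon)$:

- For $\xi=-X_i$, use a working line $(X_i,0,\xi)$, copied from $\Phi[X_i,0]$ at site $0$, from $\Phi[0,0]$ at site $1$, and from the line of $\xi$ at site $2$.
- For $\xi=\xi'+\xi''$, use two working lines $(\,\cdot\,,0,\xi'')$ and $(\,\cdot\,,\xi'/2,\xi)$ with equal values at site $0$.
- For $\xi=\min\{\xi',\xi''\}$, copy from the meet of the two lines at site $2$.

Zeros are always copied from $\Phi[0,0]$. The equations therefore read only exact values of the frame, and the tolerance $u/100$ does not enter their errors. The confinement permits any solution with all numbers bounded by $16u$ and all second summands bounded by $3u$.

*5) The transition.* These equations express zero, negation, maxima, and multiplication or division by a fixed integer. The distance to $\mathcal R$ is a minimum of maxima of finitely many rational linear functions.

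Introduce stored numbers for $X'$, and require a positive multiple of $\operatorname{dist}((X,X'),\mathcal R)$ to be zero. Dividing the inputs first by a large integer keeps this calculation within the permitted range whenever $(X,X')\in\mathcal R$. Compute $2f(X')$ and $f'(X')-u$ by repeated addition, which also stays in range. Copy $\Phi'[f,f']$ from the line of the first number at site $1$, and from the line of the second at site $2$.

The calculation is fixed and Lipschitz, so all resulting errors are $O(\epsilon)$. Changing $X'$ by $O(\epsilon)$ makes it equal to the vector read from $\Phi'$. This proves (i). Assertion (ii) follows by inspecting the nominal values in the four gates. ∎

## V. Universality of entropy inequalities on the lattice

Take $1000$ frames $\Phi^k$, indexed modulo $1000$, and a block from each frame to the next. Add the following *starting tests*.

At site $0$, copy $\Phi^0[f,f']$ through the gate $(b,a\wedge\omega)$ from the register in this table:

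| $f$ | $\nu u$ | $q$ or $U_i$ | $Y_1$ | $Y_l$, $l>1$ | $Z_i^\pm$ |
|---|---|---|---|---|---|
| register | $x_\nu$ | $x_0$ | $x_*$ | $x_1$ | $z_i^\pm$ |

At site $1$, copy $\Phi^0[f,\nu u]$ from $y_\nu$ through $(a,b\wedge\omega)$.

Let $\Pi_1$ be the sum of the entropy gaps of all the tests. Put $\Pi=\Pi_0+\Pi_1\ge0$ and $Q=(Q_1,\dots,Q_n)$. Let $\boldsymbol\tau_n$ list the terms occurring in these forms. The list does not depend on $e$, which enters only through the rational number $\gamma_*$.

Let $K_e$ be the closed convex cone generated by $\mathcal W_e$. The next two lemmas compare $Q$ with $K_e$.

**Lemma 7.** *For each $e$ there is $M_0$ such that $\operatorname{dist}(Q,K_e)\le M_0\Pi$, in every dimension and for all values of the variables.*

*Proof.* Constants may depend on $n$ and $e$. Since $K_e$ is a convex cone, it suffices to bound $\sum_J\operatorname{dist}(Q^J,K_e)$.

Fix a small $\eta>0$. A pocket with $\Pi_0^J>\eta P^J$ contributes at most $|Q^J|\le\Pi_0^J/\eta$. For every other pocket, define $\epsilon_J$ by
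$$W_J\,\epsilon_J=\sum_j\rho^{-|j-k_J|}E_j ,$$
where $E_j$ is the total cost of all tests at site $j$. The indices $k_J$ are distinct, so (3) gives
$$\sum_JW_J\epsilon_J=O(\Pi_1).\tag{8}$$
If $\epsilon_J>\eta$, the pocket contributes at most $P^J\le2W_J\epsilon_J/\eta$. We may thus assume $\epsilon_J\le\eta$, and we work in pocket coordinates.

*The start.* By (4), $a$ has a positive corner at site $0$, and $m_0(0)\le b(0)<a(0)$. So (1) gives $a_0(0)=a(0)$, and likewise $b_0(1)=b(1)$. Hence meeting with $\omega$ changes no register, and neither $a$ nor $b$, at sites $0,1$.

By Lemma 3, the levels of the registers in the starting tests lie within $o(1)$ of $[0.55,0.95]$. By (4), the corresponding terms $R$ have corner at least $1$. The starting tests therefore satisfy the conditions of Lemma 4 with margin $1/30$.

Suppose a test has margin $\mu\ge1/200$ and $|R(j)-R(j')|=O(\mu)$ in pocket coordinates. In the original coordinates, its margin is $\sigma\mu$ and its entry is $m_{k_J}+O(\sigma\mu)=O(m_{k_J}\mu)$. Lemma 4 then gives the intended inequality with an error, in pocket coordinates, of
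$$O(E_j/W_J),\tag{9}$$
provided this is at most $\mu/4$.

In particular, the starting tests have error $O(\epsilon_J)$. For small $\eta$, the frame $\Phi^0$ carries a vector $X^0$ as in Lemma 5, with
$$U^0=O(\epsilon_J),\qquad Z_i^{\pm,0}=z_i^\pm(0)-x_0(0)+O(\epsilon_J).$$

*The run.* Suppose that $\Phi^k$ carries $X^k$ at sites $k,k+1$, and that the preceding steps satisfy Lemma 5 with $\epsilon=O(\epsilon_J)$. Then $u^i/\lambda^i\in[1/100,1/30]$ for $i\le k$. Summing the changes of slope shows that the current reference has slope $O(\lambda^k)$.

Apply (9) to the tests of the block, in the order of Lemma 6. Their errors are $O(\epsilon_J\rho^k)$, with a constant independent of $k$, and this is small compared with $u^k$. Lemma 6 supplies the next step. Either it uses the halting cone, or $\Phi^{k+1}$ carries $X^{k+1}$ at sites $k+1,k+2$.

There are only finitely many sites, so the halting cone is reached. Lemma 5 gives $w\in\mathcal W_e$ with
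$$z_i^\pm(0)=x_0(0)\pm u^0w_i+O(\epsilon_J).$$
Substituting in (5), whose main term is quadratic in $g$, yields
$$Q^J=2W_Ju^0\big[1+\kappa-\zeta(\tfrac12-x_0(0))\big]\,w+O(W_J\epsilon_J+\Pi_0^J).$$
The main term lies in $K_e$. Summing over pockets and using (8) proves the lemma. ∎

**Lemma 8.** *For each $w\in\mathcal W_e$, the vector $(w,0)$ is a limit of positive multiples of values of $(Q,\Pi)$. In each example constructed, there is a $t$ at which the density of $\Pi$ is negative and at least as large in absolute value as the density of every $Q_i$.*

*Proof.* Encode a halting run with value $w$ exactly, taking $u^0=1/60$ and $Z^{\pm,0}=\pm w/60$. This gives $X^0,\dots,X^T$, with consecutive pairs in $\mathcal R$ and $X^T=0$. We first construct concave sequences on $\mathbb Z$.

*Frames and blocks.* Put $u_j=\lambda^j/60$ for $j\in\mathbb Z$. Let $r$ be the sequence with $r(0)=r(1)=3/4$ and corner $u_{j-1}$ at each $j$.

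For $0\le k\le T$, give the variables of $\Phi^k$, and the auxiliary variables of the block leaving it, their nominal values. Shift their sites by $k$, and use as reference the affine function agreeing with $r$ at $k,k+1$. At $k=T$ use $X=X'=0$. The corners of $r$ make the nominal values of consecutive blocks consistent.

The *domain* of a variable $v$ is the set of sites at which it has received a value. Write $v(j)=r(j)+u_j\phi(j)$, so that $|\phi|\le25$ on the domain. At distance $i\ge1$ from the domain, set $\phi=-\psi(i)$, where
$$\psi(1)=100,\qquad\psi(i+1)-\psi(i)=\tfrac12(401-i)_+ .$$
Thus $\psi(i)=40200$ for $i\ge401$, and we use this value if the domain is empty. Successive uses of a variable are $1000$ sites apart and do not interact.

The corner of $v$ at $j$, divided by $u_j$, is
$$\lambda^{-1}+2\phi(j)-\lambda\phi(j+1)-\lambda^{-1}\phi(j-1).$$
With $\lambda$ replaced by $1$, this is at least $26$ on the domain, at least $76$ at distance $1$, and at least $1/2$ elsewhere. Restoring $\lambda$ changes it by less than $0.03$. So $v$ is concave.

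Apply the same recipe to the three nominal values of a line. The result is concave. It equals $\max\{v',v''\}$ except at the middle sites, where its corner is zero. It is therefore the join $v'\vee v''$.

In each test of a block, the domain of $B$ is contained in those of $A$ and $V$. Since $\psi$ is non-decreasing, $B\le\min\{A,V\}$ off the domain of $B$. Together with Lemma 6(ii), this verifies (7) at the steps $k<T$. At step $T$ all nominal values are zero, so $B\le\min\{A,V\}$ holds at the prescribed site too, and no further frame is needed. All tests in the blocks are passed.

*The start.* Restrict to the sites $-\ell,\dots,\ell+1$, with $\ell>T+3$. Put $m_0(j)=\min\{j,1-j\}$. Give $a_0$ and $b_0$ the values $(1,0)$ and $(0,1)$ at sites $0,1$, with slope $3$ to the left and $-3$ to the right.

Then $a$ and $b$ are the concave hulls of $m_0$ with one point of height $1$ added, at site $0$ and site $1$ respectively. Also $m=m_0$, and $\omega\le m$ away from sites $0,1$.

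Let each register be the hull of $m$ and one point at its site. Take the height of this point to be the target, or $\frac34\pm\frac{w_i}{60}$ for $z_i^\pm$. This is achieved by giving the register's variable that same value. By (7), the starting tests are passed.

Append one site at each end, with a common value so low that all the terms remain concave. For $|t|\le1$ and a left register of level $g$,
$$a^*=1,\qquad b^*=1-t,\qquad m^*=(-t)_+,\qquad x^*=\max\{-t,g\}.$$
These four functions differ by at most $1$ everywhere, and coincide for $|t|\ge1+1/\ell$. Right registers are symmetric.

Up to $O(1/\ell)$, the densities of $P,D,P_x,D_x$ therefore have Lebesgue integrals $1,1,g,g^2/2$. The densities of $(Q,\Pi)$ integrate to $(w/30,0)+O(1/\ell)$. At $t=0$, the density of $\Pi$ is at most $-\Gamma$, while those of the $Q_i$ lie in $[0,1]$.

Finally, add a common affine function of large slope $t_*$ and normalize, to obtain elements of $\mathcal P^\downarrow_{2\ell+3}$. The measure in (2) becomes proportional to $dt/(t_*+t)$. Letting $t_*\to\infty$ and then $\ell\to\infty$ proves the lemma. ∎

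We can now state and prove the main result.

**Theorem 1.** *For every $n\ge1$ there is a finite list of terms $\boldsymbol\tau_n$ such that the following are equivalent for every proper cone $C\subset\mathbb R^n$:*

1. *$C$ is effectively closed.*
2. *$C$ is a rational section of $\mathcal V(\boldsymbol\tau)$ for some finite list $\boldsymbol\tau$.*
3. *$C$ is a rational section of $\mathcal V(\boldsymbol\tau_n)$.*

*In 3, the section can be chosen to consist of forms, with no nonzero one having a precursor.*

*Proof.* Clearly 3 implies 2. Terms and entropy are continuous, so an invalid inequality fails on rational distributions. The entropies of terms in rational distributions are computable. We can therefore enumerate boxes exhausting the complement of any rational section, and 2 implies 1.

Assume 1. Choose a rational basis of $\mathbb R^n$ inside $C$. In these coordinates the dual cone $K$ lies in $\mathbb R^n_+$, and it has nonempty interior because $C$ contains no line.

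A dyadic point $w$ is interior to $K$ exactly when the compact rational polyhedral set
$$\{c:\ |c|=1,\ c\cdot w\le0\}$$
misses $C$. This happens exactly when finitely many of the enumerated boxes cover that set, and such a covering can be checked. The dyadic points of $[0,1)^n\cap\operatorname{int}K$ are thus computably enumerable. They form some $\mathcal W_e$, and $K_e=K$.

Choose a rational $\theta\in\operatorname{int}K$. For a large integer $M$, define the vector of rational forms
$$F=Q+M\,\Pi\,\theta .$$
By Lemma 7, $F$ always lies in $K$. Hence $c\cdot F\ge0$ is valid for every $c\in C$.

Conversely, if $c\cdot F\ge0$ is valid, Lemma 8 gives $c\cdot w\ge0$ for all $w\in\mathcal W_e$. Therefore $c\in C$. The linear map sending $c$ to the coefficients of $c\cdot F$ is injective, since its kernel lies in $C$. This proves 3.

There is $\delta>0$ such that $c\cdot\theta\ge\delta\sum_i|c_i|$ on $C$. Take $M>1/\delta$. For $c\in C\setminus\{0\}$, the density of $c\cdot F$ is then negative at the point given by Lemma 8, so the inequality has no precursor. ∎

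A real number is *computable from below* if it is the limit of a computable non-decreasing sequence of rationals. Examples include $\pi$, every real algebraic number, and the noncomputable number $\sum_{l\in\mathcal H}4^{-l}$, where $\mathcal H$ is the halting set.

**Corollary 1.** *Consider rational linear combinations $F,G$ of entropies of terms, with $G\ge0$ valid. The real numbers that occur as the least $c$ for which $F\le cG$ is valid are exactly those computable from below. All of them occur with the list $\boldsymbol\tau_2$.*

*Proof.* The rationals below the least constant are those admitting a counterexample, so they can be enumerated. Conversely, let $\vartheta$ be computable from below. The cone $\{c_2\ge0,\ c_1\ge\vartheta c_2\}$ is proper and effectively closed. Theorem 1 gives forms $F_1,F_2$, and we take $G=F_1$ and $F=-F_2$. ∎

**Corollary 2.** *The cone $\mathcal V(\boldsymbol\tau_3)$ is not semialgebraic, and in particular not polyhedral. The rational points of $\mathcal V(\boldsymbol\tau_2)$ are not computably enumerable, so no sound and effective proof system derives them all.*

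*Proof.* The cone over the closed convex hull of the points $(1/l,1/l^2)$, $l\ge1$, is proper and effectively closed. Its base has a countably infinite set of extreme points, which is impossible for a semialgebraic set. Linear sections of semialgebraic sets are semialgebraic, so Theorem 1 gives the first claim.

For the second, take a noncomputable constant in Corollary 1. An enumeration of the valid inequalities would also approximate it from above, and so would compute it. ∎

## VI. Conclusion

We have characterized the proper cones that occur as rational sections of cones of Shannon entropy inequalities on the majorization lattice. The only restriction is that counterexamples can be enumerated. Each such cone is realized by inequalities without precursors, so the mechanism of [4] does not account for all entropy inequalities on the lattice.

The lists $\boldsymbol\tau_n$ are very long, and we do not know how few distributions suffice for a non-polyhedral cone. Our argument also depends on the sharp constant in Lemma 1, which we have established only for the Shannon entropy. We leave open whether the theorem holds for all Tsallis orders, and whether the cones of inequalities that do have precursors are universal as well.
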